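# A Monotonicity Principle for the Equilibrium of the Data-Pricing Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casaburi, Piccioli and Vivo price a dataset by solving a betting game among $N\ge3$ players, before and after one player sells data to another. Their solution uses four inductions on $N$, an analysis of nine cases, and a second derivation for volatility-averse players. We obtain the same equilibrium strategies, thresholds and price bounds from two short lemmas and one binomial average. The lemmas rest on two facts: the reward for joining the winning side falls as that side becomes crowded, and the payoffs sum to zero. A single argument covers both utility functions and both pure and mixed strategies. It also proves that the symmetric equilibrium of a volatility-averse buyer is unique, which the original work checked only numerically.

## I. INTRODUCTION

A bettor who sells her data to a rival changes the game she is about to play. The lowest price she can accept is what the change costs her, and the highest price she can ask is what it brings to the buyer. Casaburi, Piccioli and Vivo [1] turn this observation into a solvable model, in which $N\ge3$ unequally informed players bet on a coin and the winners share the pot.

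Their main result, which carries no theorem number, determines four equilibrium strategies and hence the interval of fair prices. The strategies are those of the least-informed players, of the seller before the sale, of the buyer, and of the seller after the sale. The proof, in Appendices A and B of [1], expands the utilities into explicit rational functions and then establishes their signs. For volatility-averse players, two points are left to numerical checks.

In this paper we establish the signs before expanding anything. The gain from backing the winning side rather than the losing one takes the values
$$N-1>\frac N2>\frac N3>\dots>1$$
as more opponents back the winner. Together with the zero-sum property, this reduces every equilibrium condition in the model to comparing a belief with a monotone function of one variable. The explicit formulas then follow by substitution.

We recover the full solution, for all $N\ge3$ and all levels of volatility aversion, and prove the two statements that were checked numerically. As in [1], equilibria are required to be symmetric among players who are perceived as identical. The proofs use no result of [1]. Related work is reviewed in the Discussion.

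## II. THE MODEL

We recall the model of [1]. Each of $N\ge3$ players stakes one unit on Heads or Tails. Those who guess the toss correctly divide the $N$ units equally, and the stakes are returned if nobody does. The payoffs therefore sum to zero for each outcome. A *strategy* is a probability of betting Heads, and players randomize independently.

- **(A1)** Everyone sees a public record with $H$ Heads in $R$ tosses. The seller P1 owns an extension of it, with counts $(H_1,R_1)$. A sale leaves the buyer P2 with a prescribed intermediate record $(H_2,R_2)$, while P1 keeps her own.
- **(A2)** Players put a uniform prior on the bias $\rho$ of the coin. A record $(H_i,R_i)$ gives a posterior with mean and variance
$$\hat\rho_i=\frac{H_i+1}{R_i+2},\qquad v_i=\frac{\hat\rho_i(1-\hat\rho_i)}{R_i+3}.\tag{1}$$
For the public record we write $\hat\rho$ and $v_0$. We treat the means as free parameters in $[0,1]$.
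- **(A3)** A player knows the data of those less informed than herself, and assumes that everybody else has exactly her data.
- **(A4)** She regards the strategies of the less informed as fixed at their actual values. She then plays a symmetric Nash equilibrium of the game among the remaining players, whom we call *active*.

### A. Utility functions and Nash equilibrium

Consider a player with strategy $x$ whose opponents use $\vec y\in[0,1]^{N-1}$. Let $W(x,\vec y)$ and $T(x,\vec y)$ be her expected payoffs conditional on Heads and on Tails. We call $S=W-T$ her *exposure*.

Given the bias, her expected payoff is $T+\rho S$. Her utility is the posterior mean of this quantity minus $\lambda\ge0$ times its posterior variance:
$$\mathcal U=rW+(1-r)T-\kappa S^2.\tag{2}$$
Here $(r,\kappa)=(\hat\rho_i,\kappa_i)$, with $\kappa_i=\lambda v_i$. Players are *volatility-neutral* if $\lambda=0$ and *volatility-averse* if $\lambda>0$.

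Assumptions (A3) and (A4) lead to four games, to be solved in the order below. When there is one active player, an equilibrium is simply a best response.

| Strategy | Active players | Their $(r,\kappa)$ | Fixed strategies |
|---|---|---|---|
| $p_{\rm eq}$ (least informed) | all $N$ | $(\hat\rho,\kappa_0)$ | none |
| $q_1^{\rm pre}$ (seller, no sale) | P1 | $(\hat\rho_1,\kappa_1)$ | $p_{\rm eq}$ for the rest |
| $q_{\rm eq}$ (buyer) | P1, P2 | $(\hat\rho_2,\kappa_2)$ | $p_{\rm eq}$ for the rest |
| $q_1^{\rm post}$ (seller, after a sale) | P1 | $(\hat\rho_1,\kappa_1)$ | $q_{\rm eq}$ for P2, $p_{\rm eq}$ for the rest |

### B. Fair price of data

We use the argument $(x;q)$ when a player uses $x$, one opponent uses $q$, and the other $N-2$ use $p_{\rm eq}$. The price bounds of [1] are
$$\begin{aligned}\Psi_{\min}&=\mathcal U(q_1^{\rm pre};p_{\rm eq})-\mathcal U(q_1^{\rm post};q_{\rm eq}),\\ \Psi_{\max}&=\mathcal U(q_{\rm eq};q_1^{\rm post})-\mathcal U(p_{\rm eq};q_1^{\rm pre}),\end{aligned}\tag{3}$$
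where all four utilities are evaluated with the seller's parameters $(\hat\rho_1,\kappa_1)$. A sale is *feasible* when $\Psi_{\max}>0$ and $\Psi_{\min}\le\Psi_{\max}$. The fair prices are then the non-negative points of $[\Psi_{\min},\Psi_{\max}]$.

## III. RESULTS

Write $[z]_a^b=\max(a,\min(b,z))$. The solution involves the following functions, extended by continuity to $p=0$ and $p=1$:
$$K(p)=\frac{p-p^N}{1-p^N-(1-p)^N},\qquad G(p)=\frac{1-p^N-(1-p)^N}{p(1-p)},\tag{4}$$
$$f_0(p)=\frac{N[1-(1-p)^{N-1}]}{(N-1)p}-(1-p)^{N-2},\qquad f_1(p)=\frac{Np-1+(1-p)^N}{(N-1)p^2}.\tag{5}$$
For $q\in[0,1]$, put
$$f_q(p)=(1-q)f_0(p)+qf_1(p),\qquad g_q(p)=f_{1-q}(1-p),\qquad \theta_q=\frac{g_q}{f_q+g_q}.\tag{6}$$
Once $p_{\rm eq}$ is known, we set $p=p_{\rm eq}$ and omit this argument. We show in Section V C that
$$W(x;q)=xf_q+(1-q)(1-p)^{N-2}-1,\qquad T(x;q)=(1-x)g_q+qp^{N-2}-1.\tag{7}$$
Equations (2), (3) and (7) give the price bounds explicitly in terms of the four strategies. These are determined by the next two theorems, which are proved in Appendices A and B from the lemmas of Section V.

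### A. Volatility-neutral players

We say that a player has *threshold* $c$ if her only best response is Heads when her estimate exceeds $c$, her only best response is Tails when it is below $c$, and she is indifferent at $c$. Equation (3) applies with any rule for breaking this tie.

**Theorem III.1.** *Let $N\ge3$, $\lambda=0$ and $\hat\rho,\hat\rho_1,\hat\rho_2\in[0,1]$.*

*(a) The function $K$ increases strictly from $1/N$ to $1-1/N$. The least-informed players have a unique symmetric equilibrium, given by $K(p_{\rm eq})=[\hat\rho]_{1/N}^{1-1/N}$. Their perceived utility is zero.*

*(b) Before the sale, the seller has threshold $[\hat\rho]_{1/N}^{1-1/N}$.*

*(c) The buyer's game has a unique symmetric equilibrium,*
$$q_{\rm eq}=\left[\frac{\hat\rho_2f_0-(1-\hat\rho_2)g_0}{\hat\rho_2(f_0-f_1)+(1-\hat\rho_2)(g_1-g_0)}\right]_0^1,\tag{8}$$
*where the denominator is positive. We have $\theta_0<\theta_1$. Moreover, $q_{\rm eq}=0$ exactly when $\hat\rho_2\le\theta_0$, and $q_{\rm eq}=1$ exactly when $\hat\rho_2\ge\theta_1$.*

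*(d) After the sale, the seller has threshold $[\hat\rho_2]_{\theta_0}^{\theta_1}$.*

The numbers $\theta_0,\theta_1$ are the thresholds $\hat\rho_2^\downarrow,\hat\rho_2^\uparrow$ of [1]. They equal $\frac1N,\frac2{N+1}$ at $p=0$ and $\frac{N-1}{N+1},1-\frac1N$ at $p=1$. Part (d) contains all nine cases of Appendix A 4 of [1].

The market effects displayed in Figs. 2–4 of [1] can now be checked exactly. Take $\hat\rho=1/2$ and $\hat\rho_2=1/4$, and write $t=\hat\rho_1$. The arithmetic is in Appendix A 5.

**Strategic regimes.** For $N=5$ the price bounds are as follows.

| Range of $t$ | $64\,\Psi_{\min}$ | $64\,\Psi_{\max}$ |
|---|---|---|
| $t<49/120$ | $26-30t$ | $49-120t$ |
| $49/120<t\le1/2$ | $124-270t$ | $101-180t$ |
| $t\ge1/2$ | $4-30t$ | $71-120t$ |

The six regimes found in [1] (cooperative, competitive, cooperative, symbiotic, exploitative, no-deal) are therefore separated by the points
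$$\tfrac{23}{90}<\tfrac{49}{120}<\tfrac{62}{135}<\tfrac{71}{120}<\tfrac{67}{90}.$$
In particular, a free transfer benefits both parties when $62/135<t<71/120$.

**The blessing of ignorance.** For $N=5$ and $17/45<t<49/120$, the seller expects both informed players to lose money after the sale, and all the others to gain.

**Market size.** For $t=2/5$, the sale is feasible if and only if $N\ge12$.

### B. Volatility-averse players

**Theorem III.2.** *Let $N\ge3$, $\lambda>0$, $\hat\rho,\hat\rho_2\in[0,1]$ and $\hat\rho_1\in(0,1)$.*

*(a) Theorem III.1(a) holds without change.*

*(b) Before the sale, the seller's unique best response is*
$$q_1^{\rm pre}=\left[p+\frac{\hat\rho_1-K}{2\kappa_1G}\right]_0^1.\tag{9}$$
*Define*
$$c=\frac{2\lambda G}{R_1+3},\qquad\tau(z)=\frac{2K}{1+z+\sqrt{(1+z)^2-4zK}}.\tag{10}$$
*Then $q_1^{\rm pre}=0$ exactly when $\hat\rho_1\le\tau(cp)$, and $q_1^{\rm pre}=1$ exactly when $\hat\rho_1\ge\tau(cp-c)$. These thresholds satisfy $0<\tau(cp)<\tau(cp-c)<1$.*

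*(c) The function $\Phi(q)=\theta_q+2\kappa_2S(q;q)$ is strictly increasing on $[0,1]$. The buyer's game has a unique symmetric equilibrium, given by $\Phi(q_{\rm eq})=[\hat\rho_2]_{\Phi(0)}^{\Phi(1)}$.*

*(d) After the sale, the seller's unique best response is*
$$q_1^{\rm post}=\left[\frac{\hat\rho_1-\theta_q-2\kappa_1S(0;q)}{2\kappa_1(f_q+g_q)}\right]_0^1,\qquad q=q_{\rm eq}.\tag{11}$$

An estimate obtained from Eq. (1) always lies in $(0,1)$. At the limiting values $\hat\rho_1\in\{0,1\}$ we have $\kappa_1=0$, and Lemma V.2 shows that the seller bets on the outcome she is sure of.

Two of these statements were supported only numerically in [1]. One is the uniqueness in (c). The other is the strict ordering of the thresholds in (b) when $0<p<1$.

## IV. DISCUSSION

The sign conditions that [1] proves by induction have a short explanation. That paper writes the slope of the buyer's volatility-neutral utility as $A_Nq+B_N$. In our notation the same slope is $\hat\rho_2f_q-(1-\hat\rho_2)g_q$. Its three main inequalities then read as follows.

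| Statement in [1] | Equivalent form |
|---|---|
| $A_N<0$ (Lemma A.1) | $f_1<f_0$ and $g_0<g_1$ |
| $\partial B_N/\partial\hat\rho_2>0$ (Lemma A.3) | $f_0+g_0>0$ |
| $Z_N<0$ (Appendix A 4) | $f_1g_0<f_0g_1$ |

All three hold because $f$ and $g$ are averages of one positive, decreasing sequence.

The argument draws on several earlier lines of work.

- **Pricing information in games of chance.** The model, the equilibrium concept, the price bounds, their first derivation and the market effects are due to [1], the closest earlier work. That paper builds on the statistical-physics treatment in [2].
- **Congestion games.** Rewards that fall with crowding are the subject of congestion games [3] and of the ideal free distribution [4]. Deducing uniqueness of a symmetric equilibrium from this monotonicity is standard; see, for example, Observation 2 of [5]. The case $\kappa=0$ of Lemma V.2 is that argument, applied after the refund has been absorbed into the reward sequence.
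- **Parimutuel betting.** Describing a bettor by a cutoff belief, set by her expected returns conditional on each outcome, is familiar from the work of Ottaviani and Sørensen [6]. Equilibria with finitely many privately informed bettors are also studied in [7].

The congestion argument does not directly cover the variance penalty. When a group of players moves towards Heads, each member's own move raises her exposure, while her partners' moves lower it. The additional step here is to settle the net effect by looking at the players outside the group. Their exposures can only fall, and all exposures sum to zero.

Lemma V.2 allows any number of active players and arbitrary fixed strategies, so it also solves hierarchies with more than three levels of information. It does not classify asymmetric equilibria, which (A4) excludes.

## V. METHODS

### A. The pricing game

Fix a player, and let $M$ be the number of her opponents who bet Heads. Suppose the coin lands Heads. A bet on Heads pays $N/(M+1)-1$. A bet on Tails pays $\mathbf 1[M=0]-1$, since the stake is returned only if nobody wins. The difference is $h(M)$, where
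$$h(m)=\frac N{m+1}-\mathbf 1[m=0],\qquad 0\le m\le N-1.\tag{12}$$
This is the sequence $N-1,\,N/2,\,N/3,\dots,1$. It is positive, and it is strictly decreasing because $N\ge3$. Define
$$f(\vec y)=\mathbb E\,h(M),\qquad g(\vec y)=f(\vec 1-\vec y),\qquad\theta(\vec y)=\frac g{f+g}\in(0,1).$$
Averaging over the bets, and exchanging Heads with Tails for the second formula, gives
$$W=xf+\prod_j(1-y_j)-1,\qquad T=(1-x)g+\prod_jy_j-1.\tag{13}$$

**Lemma V.1.** *In each opponent's strategy $y_j$, the function $\theta$ is strictly increasing and $S$ is non-increasing. In the player's own strategy $x$, the exposure $S$ is affine with slope $f+g>0$, the utility is concave, and*
$$\partial_x\mathcal U=(f+g)\,(r-\theta-2\kappa S).\tag{14}$$

*Proof.* Let $M_j$ count the bets on Heads by opponents other than $j$. Then
$$\partial f/\partial y_j=\mathbb E[h(M_j+1)-h(M_j)]<0.$$
So $f$ strictly decreases in $y_j$, while $g$ and $\theta=1/(1+f/g)$ strictly increase. By Eq. (13), $W$ is non-increasing and $T$ is non-decreasing in $y_j$. Hence $S=W-T$ is non-increasing.

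Equation (13) also shows that $W$ and $T$ are affine in $x$, with slopes $f$ and $-g$. Thus the utility (2) is concave in $x$. Its derivative is $rf-(1-r)g-2\kappa S(f+g)$, which is Eq. (14). ∎

### B. Nash equilibrium with asymmetric information

Suppose that players $1,\dots,k$ are active, with common parameters $r\in[0,1]$ and $\kappa\ge0$, and that the other $N-k$ strategies are fixed arbitrarily. When all active players use $x$, they have the same $\theta$ and the same $S$. Set
$$F(x)=\theta+2\kappa S.$$

**Lemma V.2.** *If $k=1$ and $\kappa=0$, the active player has threshold $\theta$. In every other case $F$ is continuous and strictly increasing, and there is exactly one symmetric equilibrium $x$. It is given by*
$$F(x)=[r]_{F(0)}^{F(1)}.$$

*Proof.* By concavity and Eq. (14), $x$ is a symmetric equilibrium if and only if one of the following holds:
$$x=0,\ r\le F(0);\qquad 0<x<1,\ r=F(x);\qquad x=1,\ r\ge F(1).\tag{15}$$
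If $k=1$ and $\kappa=0$, then $F$ is the constant $\theta$, and this is the threshold rule. In the other cases it is enough to show that $F$ is strictly increasing, since it is continuous by construction.

For $k=1$, $F$ is affine with slope $2\kappa(f+g)>0$.

For $k\ge2$, each active player has an active opponent, so $\theta$ is strictly increasing in $x$ by Lemma V.1. The payoffs sum to zero for each outcome of the toss, so the exposures also sum to zero:
$$kS=-\sum_{j>k}S_j,$$
where $S_j$ is the exposure of player $j$. When $x$ increases, a player $j>k$ keeps her own strategy while $k$ of her opponents raise theirs. By Lemma V.1, $S_j$ does not increase. Hence $S$ is non-decreasing, and $F$ is strictly increasing. ∎

### C. Computational procedure

The closed forms require one average. If $M$ is binomial with parameters $(n,p)$ and $p>0$, then
$$\mathbb E\frac1{M+1}=\int_0^1\mathbb E\,s^M\,ds=\int_0^1(1-p+ps)^n\,ds=\frac{1-(1-p)^{n+1}}{(n+1)p}.\tag{16}$$
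We take $0<p<1$. The results extend to the endpoints because $f$ and $g$ are positive polynomials on $[0,1]^{N-1}$.

1. **All opponents use $p$.** Equations (12) and (16), with $n=N-1$, give
$$f=\frac{1-(1-p)^{N-1}}p,\qquad g=\frac{1-p^{N-1}}{1-p}.\tag{17}$$
Therefore $f+g=G(p)$ and $\theta=K(p)$.

2. **One opponent uses $q$ and the rest use $p$.** The function $f$ is affine in $q$. At $q=0$, Eq. (16) with $n=N-2$ gives $f=f_0(p)$. At $q=p$ it is given by Eq. (17). Its value at $q=1$ is therefore
$$\frac1p\left[\frac{1-(1-p)^{N-1}}p-(1-p)f_0(p)\right]=f_1(p).$$
Thus $f=f_q$, $g=g_q$ and $\theta=\theta_q$, and Eq. (13) becomes Eq. (7).

3. **The four strategies.** Apply Lemma V.2 to the four games of Section II A, which have $k=N,1,2,1$. This is done in the Appendices.

In [1] the equilibrium is also described by a recursion through every $k=N,\dots,1$. Its extra steps change nothing. If all players with the public estimate use $p_{\rm eq}$, this remains an equilibrium when some of them are frozen at $p_{\rm eq}$. For $k\ge2$, Lemma V.2 shows that it is the only symmetric one.

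## Appendix A: Volatility-neutral players

Subsections 1–4 prove parts (a)–(d) of Theorem III.1.

### 1. Calculation of $p_{\rm eq}$

Take $k=N$. When everyone uses the same strategy, the conditional payoffs are equal and sum to zero. Hence $W=T=S=\mathcal U=0$, and $F=K$ for every $\kappa$. Equation (17) gives $K(0)=1/N$ and $K(1)=1-1/N$. Lemma V.2 now gives (a).

### 2. Calculation of $q_1^{\rm pre}$

Take $k=1$. The seller has threshold $\theta=K(p_{\rm eq})$, whose value is given by (a).

### 3. Calculation of $q_{\rm eq}$

Take $k=2$, so that $F(q)=\theta_q$. Lemma V.2 gives uniqueness, the strict monotonicity of $\theta_q$, and
$$\theta_{q_{\rm eq}}=[\hat\rho_2]_{\theta_0}^{\theta_1}.\tag{18}$$
The conditions for $q_{\rm eq}=0$ and $q_{\rm eq}=1$ follow.

Next, $\hat\rho_2-\theta_q$ has the sign of $\hat\rho_2f_q-(1-\hat\rho_2)g_q$. This is an affine function of $q$, and its slope is negative because $f_1<f_0$ and $g_0<g_1$. By Eq. (15), $q_{\rm eq}$ is its zero, truncated to $[0,1]$. This is Eq. (8).

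### 4. Calculation of $q_1^{\rm post}$

Take $k=1$. The seller has threshold $\theta_{q_{\rm eq}}$, which is given by Eq. (18). ∎

### 5. Calculation of the examples

Let $\hat\rho=1/2$ and $\epsilon=2^{2-N}$. Then $p=1/2$ and
$$f_1=g_0=\frac{2N-4+\epsilon}{N-1},\qquad f_0=g_1=4-2\epsilon-f_1.$$
Since $\mathcal U(p;p)=0$, Eq. (14) shows that the seller's utility before the sale is $u=(2-\epsilon)|t-\frac12|$. By the zero-sum property, the buyer's is $-u/(N-1)$.

For $N=5$ we get $f_0=71/32$, $f_1=49/32$ and $\theta_0=49/120$. A buyer with $\hat\rho_2=1/4$ bets Tails, and the seller then has threshold $49/120$. Equation (7) gives
$$32\,\mathcal U(0;0)=17-45t,\qquad32\,\mathcal U(1;0)=75t-32,\qquad32\,\mathcal U(0;1)=43-75t.$$
Substituting in Eq. (3) yields the table in Section III A. For $17/45<t<49/120$, both informed players receive $\mathcal U(0;0)<0$, so the other three gain.

Now let $N\ge3$ be arbitrary and $t=2/5$. The inequality $\theta_0>2/5$ is equivalent to $2N-12+(4N+1)\epsilon>0$. This is clear for $N\ge6$ and holds by substitution for $N=3,4,5$. So both informed players bet Tails after the sale, and
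$$\mathcal U(0;0)=\frac{N-7+(2N+1)\epsilon}{5(N-1)},$$
$$\Psi_{\max}-\Psi_{\min}=2\,\mathcal U(0;0)-\frac{N-2}{N-1}\,u=\frac{2N-24+(9N+2)\epsilon}{10(N-1)}.$$
Substitution shows that the last expression is negative for $3\le N\le11$. For $N\ge12$ it is positive, and $\Psi_{\max}>\mathcal U(0;0)>0$.

## Appendix B: Volatility-averse players

Subsections 1–4 prove parts (a)–(d) of Theorem III.2.

### 1. Calculation of $p_{\rm eq}$

The argument of Appendix A 1 holds for every $\kappa$.

### 2. Calculation of $q_1^{\rm pre}$

Take $k=1$. The exposure $S(x;p)$ has slope $G$ and vanishes at $x=p$. Hence $F(x)=K+2\kappa_1G\,(x-p)$, and Lemma V.2 gives Eq. (9).

For the thresholds, put $\varphi_z(t)=t+zt(1-t)-K$. Since $2\kappa_1G=c\,\hat\rho_1(1-\hat\rho_1)$, Eq. (15) says that
$$q_1^{\rm pre}=0\iff\varphi_{cp}(\hat\rho_1)\le0,\qquad q_1^{\rm pre}=1\iff\varphi_{cp-c}(\hat\rho_1)\ge0.$$
The polynomial $\varphi_z$ has degree at most two, is negative at $0$, and is positive at $1$. It therefore has exactly one zero in $(0,1)$, where it changes sign, and solving for this zero gives $\tau(z)$. For $0<t<1$ the value $\varphi_z(t)$ is strictly increasing in $z$, so $\tau$ is strictly decreasing. As $c>0$, we obtain $0<\tau(cp)<\tau(cp-c)<1$.

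### 3. Calculation of $q_{\rm eq}$

Take $k=2$. Then $F=\Phi$, and (c) is Lemma V.2.

### 4. Calculation of $q_1^{\rm post}$

Take $k=1$ and $q=q_{\rm eq}$. Then $F(x)=\theta_q+2\kappa_1[S(0;q)+(f_q+g_q)x]$, and Lemma V.2 gives Eq. (11). ∎
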